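# Minimum time for engineered swift equilibration of nanomechanical oscillators with different frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a single stiffness protocol needs to take $N$ underdamped oscillators with different friction coefficients exactly from one equilibrium to another. We impose no bound on the stiffness or on its rate of change. For frictions equally spaced in a fixed interval, we prove that the minimum time is $\tau\ln N+O(\ln\ln N)$, where $\tau$ is the longest Stokes time. In the same setting, for large $N$ and uniformly in a parameter $\varepsilon\ge1$ proportional to the quality factor, the minimum time is of order $\min\{N,\ln(N\varepsilon)\}$. The lower bounds hold for every integrable stiffness of either sign. The upper bounds are achieved by smooth protocols that always confine the particles. Speed has a thermodynamic price: in logarithmic time, each oscillator produces an entropy at least of order $N^2/\ln^3N$. Finally, for any fixed finite set of frictions, we show that in the weak damping limit the minimum time is that of a linear temperature control problem.

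*Keywords:* stochastic thermodynamics, engineered swift equilibration, minimum time control, ensemble control, levitated nanoparticles.

## 1. Introduction

A suitably modulated optical trap can bring a Brownian particle to a new equilibrium in finite time. This technique, engineered swift equilibration, was first demonstrated for colloids [1]. It was later extended to underdamped dynamics [2] and to levitated nanoparticles [3]. Recent work selects the protocols that are optimal under constraints on the trap [4, 5].

Each of these protocols is computed for one value of the friction. A trap, however, may have to serve several. For small dielectric spheres of a given material, the oscillation frequency in an optical trap is independent of the radius, whereas the gas damping rate is not [6]. Spheres of different sizes thus obey the same equation of motion with different frictions.

### 1.1. One oscillator vs many oscillators

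For one oscillator, Chupeau et al. [2] found that expansions can be arbitrarily fast, while compressions need a time of the order of the Stokes time. Bounds on the stiffness give further restrictions, on transitions [5] and on cooling [7]. Raynal et al. [3] observed that moderately fast protocols tolerate a mismatch in frequency.

Protocols serving several oscillators are well understood when the control enters linearly, as it does in transport [8, 9]. The work closest to ours is that of Patrón, Prados and Plata [10]. They steer overdamped modes by a common bath temperature, and find that the minimum time increases with the number of modes. The stiffness, by contrast, enters bilinearly. Lie algebraic methods for bilinear ensembles [11] establish controllability, but do not give minimum times. We know of no earlier estimate of the minimum time for oscillators with different frictions and a common stiffness.

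### 1.2. Motivation of the present work

Sanders and Muratore-Ginanneschi [4] treat the stiffness as a state variable. A transition between genuine equilibria is then defined by boundary conditions on the cumulants and on the stiffness. The Stokes time enters their equations of motion, but it is absent from these boundary conditions. One protocol might therefore satisfy the same conditions for many Stokes times at once. We ask for how many it can do so within a given control horizon.

### 1.3. Structure of the work and main findings

Section 2 introduces the model, and Section 3 states the results. In Section 4 we continue the dynamics to complex friction. This shows that the number of frictions in a fixed interval that a protocol can equilibrate grows at most exponentially with its duration. In Sections 5 and 6 we construct protocols that attain the same exponential rate for equally spaced frictions. Section 7 reduces the weak damping limit to the problem of [10], and Section 8 joins the two regimes. We conclude in Section 9.

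Several tools come from other fields. Our normal form is a canonical system in the sense of spectral theory [12], and Lemma 1 parallels the density of Schrödinger operators among such systems [13]. The selective pulses of Section 6 adapt the hard pulse method of magnetic resonance [14]. We estimate their errors by the Fourier argument used for triangular truncation [15].

## 2. Open system dynamics

We use the non-dimensional variables of [4], keep the trap centred at the origin, and add a friction coefficient $\gamma>0$:

$$
dq_t=\varepsilon p_t\,dt,\qquad dp_t=-(\gamma p_t+\varepsilon k_tq_t)\,dt+\sqrt{2\gamma}\,dw_t. \tag{1}
$$

The Stokes time is $1/\gamma$, and the quality factor at stiffness $k$ is $\varepsilon\sqrt k/\gamma$.

Throughout, we fix $0<a<b$ and two positive stiffnesses $k_0\ne k_f$. Frictions belong to $[a,b]$, and $\varepsilon\ge1$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ and those implied by $O(\cdot)$ depend only on $a,b,k_0,k_f$. Matrix norms are operator norms.

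### 2.1. Cumulant dynamics and boundary conditions

Let $e_1,e_2$ be the canonical basis of $\mathbb R^2$. A centred Gaussian state remains centred and Gaussian, and its covariance obeys

$$
\dot\Sigma=A\Sigma+\Sigma A^\top+2\gamma e_2e_2^\top,\qquad A=\begin{pmatrix}0&\varepsilon\\-\varepsilon k_t&-\gamma\end{pmatrix}. \tag{2}
$$

We denote by $\Sigma^\gamma_t$ the solution starting from $\Sigma_0=\operatorname{diag}(1/k_0,1)$.

A *protocol* is an integrable real function $k_t$ on $[0,t_f]$, extended by $k_0$ before and by $k_f$ after this interval. It *equilibrates* a set $\Gamma$ of frictions if

$$
\Sigma^\gamma_{t_f}=\Sigma_f:=\operatorname{diag}(1/k_f,1)\qquad\text{for all }\gamma\in\Gamma. \tag{3}
$$

The oscillators then stay in equilibrium, so (3) also holds for all longer horizons.

We call a protocol *regular* if its extension is smooth and $k_t\ge\min(k_0,k_f)$. A regular protocol has bounded $\dot k_t$, and (3) is then exactly the equilibrium boundary condition of [4].

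### 2.2. Normal form

We set

$$
X=S\Sigma S^\top,\qquad S=\begin{pmatrix}1&0\\ \gamma/(2\varepsilon)&1\end{pmatrix},\qquad z=\frac{\gamma^2}{4\varepsilon}.
$$

Equation (2) becomes

$$
\dot X=-\gamma X+BX+XB^\top+2\gamma e_2e_2^\top,\qquad B=\begin{pmatrix}0&\varepsilon\\ z-\varepsilon k_t&0\end{pmatrix}. \tag{4}
$$

The transformation preserves the determinant and the position variance. We write $X_0^\gamma$ and $X_f^\gamma$ for the images of $\Sigma_0$ and $\Sigma_f$. Their eigenvalues lie in $[c,C]$, and they differ from $\Sigma_0$ and $\Sigma_f$ by $O(1/\varepsilon)$. We also put

$$
s_0=k_0^{-1/2},\qquad s_f=k_f^{-1/2},\qquad r=\frac{s_f}{s_0},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

## 3. Formulation of the minimum time problem

Let $\Gamma\subset[a,b]$ have $N$ elements. The minimum time $T_\star(\Gamma,\varepsilon)$ is the infimum of the durations of the protocols that equilibrate $\Gamma$. We prove four statements, of which the last is the main result. All of them remain true if only regular protocols are admitted.

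**R.I. Necessary conditions.** *If a protocol of duration $t_f$ equilibrates $\Gamma$, then $\Gamma$ is finite. For every $\alpha\in\Gamma$,*

$$
N\le C\Big(1+t_f+\frac{e^{\alpha t_f}}{\varepsilon}\Big) \tag{5}
$$

*and*

$$
N\le C(1+t_f)\big(1+\sqrt{t_f\,\mathcal E^\alpha}\big), \tag{6}
$$

*where $\mathcal E^\alpha$ is the mean entropy production of the oscillator with friction $\alpha$.*

**R.II. A sufficient time.** *Let $2\le N<\infty$, let $d$ be the smallest gap in $\Gamma$, and put $R=3+\varepsilon/d$. Then*

$$
aT_\star\le\ln R+2\ln\ln R+C. \tag{7}
$$

**R.III. Weak damping.** *Fix a finite non-empty $\Gamma$. As $\varepsilon\to\infty$, $T_\star$ converges to the infimum $T_\infty$ of those $T>0$ for which a finite non-negative measure $\nu$ on $[0,T]$ satisfies*

$$
r=e^{-\gamma T}+\gamma\int_{[0,T]}e^{-\gamma(T-t)}\,d\nu(t)\qquad\text{for all }\gamma\in\Gamma. \tag{8}
$$

**R.IV. Equally spaced frictions.** *There is a constant $N_0$ with the following property. Let $\Gamma$ consist of $N\ge N_0$ equally spaced points, the first being $a$ and the last $b$. Then, for every $\varepsilon\ge1$,*

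$$
c\min\{N,\ln(N\varepsilon)\}\le T_\star\le C\min\{N,\ln(N\varepsilon)\}. \tag{9}
$$

*If moreover $N\ge N_0(1+\ln\varepsilon)$, then*

$$
\ln(N\varepsilon)-C\le aT_\star\le\ln(N\varepsilon)+2\ln\ln(N\varepsilon)+C. \tag{10}
$$

## 4. Necessary conditions for equilibration

The final covariance is an entire function of $\gamma$, so we can count the solutions of (3) by bounding its growth. A direct Grönwall estimate involves the size of $k_t$, which is unrestricted. We avoid this by using the covariance of one equilibrated oscillator as a moving metric.

### 4.1. Phase space area

Fix $\alpha\in\Gamma$, and define

$$
s_t=\sqrt{\det\Sigma^\alpha_t},\qquad\sigma_t^2=(\Sigma_t^\alpha)_{11},\qquad u_t=\frac{\sigma_t^2}{s_t},\qquad\Theta=\int_0^{t_f}u_t\,dt.
$$

Equation (2) gives $\dot s=\alpha(u-s)$ for any stiffness. Together with (3), this yields

$$
\int_0^{t_f}e^{\alpha t}u_t\,dt=\frac{e^{\alpha t_f}s_f-s_0}{\alpha},\qquad\int_0^{t_f}\frac{u_t}{s_t}\,dt=t_f+\frac{\ln r}{\alpha}. \tag{11}
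$$

### 4.2. Continuation to complex friction

Let $\gamma$ be complex with $|\gamma|\le2b$, and put $\zeta=(\gamma^2-\alpha^2)/(4\varepsilon)$. Then $B^\gamma=B^\alpha+\zeta e_2e_1^\top$. The positive definite matrix $Y_t=e^{\alpha t}X^\alpha_t$ satisfies

$$
\dot Y=B^\alpha Y+Y(B^\alpha)^\top+2\alpha e^{\alpha t}e_2e_2^\top.
$$

Along a solution of $\dot\xi=B^\gamma\xi$ in $\mathbb C^2$, we therefore have

$$
\frac{d}{dt}\,\xi^*Y^{-1}\xi=2\operatorname{Re}\big(\zeta\,(\xi^*Y^{-1}e_2)(e_1^\top\xi)\big)-2\alpha e^{\alpha t}|e_2^\top Y^{-1}\xi|^2\le2|\zeta|\,u_t\;\xi^*Y^{-1}\xi.
$$

The last step is the Cauchy–Schwarz inequality, with $(Y^{-1})_{22}Y_{11}=u_t^2$. The stiffness has dropped out, and the propagator $\Phi(t_f,t)$ of $B^\gamma$ obeys

$$
\|Y_{t_f}^{-1/2}\,\Phi(t_f,t)\,Y_t^{1/2}\|\le e^{|\zeta|\Theta}. \tag{12}
$$

The solution of (4) is

$$
X^\gamma_{t_f}=e^{-\gamma t_f}\Phi(t_f,0)X_0^\gamma\Phi(t_f,0)^\top+2\gamma\int_0^{t_f}e^{-\gamma(t_f-t)}\Phi(t_f,t)e_2e_2^\top\Phi(t_f,t)^\top dt.
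$$

Since $|Y_t^{-1/2}e_2|^2=e^{-\alpha t}u_t/s_t$, equations (11) and (12) imply

$$
\|Y_{t_f}^{-1/2}X_{t_f}^\gamma Y_{t_f}^{-1/2}\|\le C(1+t_f)\,e^{2bt_f+2|\zeta|\Theta}.
$$

Finally, $\det Y_{t_f}=e^{2\alpha t_f}s_f^2$ and $|\zeta|\le C/\varepsilon$. We obtain

$$
\ln|\det\Sigma^\gamma_{t_f}|\le C(1+t_f+\Theta/\varepsilon)\qquad\text{for }|\gamma|\le2b. \tag{13}
$$

### 4.3. Number of equilibrated frictions

The entire function $f(\gamma)=\det\Sigma_{t_f}^\gamma-s_f^2$ vanishes on $\Gamma$. At zero friction the determinant is conserved, so $f(0)=s_0^2-s_f^2\neq0$. By Jensen's formula, the number of zeros of $f$ in $|\gamma|\le b$ is at most $\log_2\big(\max_{|\gamma|=2b}|f|/|f(0)|\big)$. Hence (13) gives

$$
N\le C(1+t_f+\Theta/\varepsilon). \tag{14}
$$

The first identity in (11) shows that $\Theta\le s_fe^{\alpha t_f}/\alpha$, and (5) follows.

For a state with density $\mathrm f_t$, the entropy production rate is $\alpha\operatorname E(p_t+\partial_p\ln\mathrm f_t)^2$ (see [4]). For our Gaussian state it equals

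$$
\alpha\Big(\frac{\dot\sigma^2}{\varepsilon^2}+\frac su+\frac us-2\Big)\ge\frac{\alpha\dot\sigma^2}{\varepsilon^2}.
$$

Consequently $\sigma_t\le s_0+\varepsilon\sqrt{t_f\mathcal E^\alpha/\alpha}$. We write $u=\sigma\sqrt{u/s}$ and apply the Cauchy–Schwarz inequality and the second identity in (11). This gives

$$
\Theta\le C(1+t_f)\big(1+\varepsilon\sqrt{t_f\mathcal E^\alpha}\big).
$$

Inserting this bound in (14) proves (6) and completes the proof of R.I.

## 5. Ideal operations

Large stiffnesses generate four limiting operations. Each acts on all the matrices $X^\gamma$ at once, with parameters independent of $\gamma$.

- **O.I. Frame change.** $X\mapsto MXM^\top$ with $M\in SL(2,\mathbb R)$, in zero time.
- **O.II. Heating.** $X\mapsto e^{xzJ}Xe^{-xzJ}+2\gamma xI$ with $x>0$, in zero time.
- **O.III. Cooling.** $X\mapsto e^{-\gamma t}X$, in time $t$.
- **O.IV. Mixed evolution.** The flow, for a time $t$ and with a constant positive definite $H$, of

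$$
\dot X=-\gamma X+z(HJX-XJH)+2\gamma H. \tag{15}
$$

**Lemma 1.** *Fix $\varepsilon$, a finite $\Gamma$, and a finite sequence of these operations with total duration $T$. Suppose that its matrices $M$ and $H$ depend continuously on a parameter in a compact convex subset of a Euclidean space. Then there are families of regular protocols whose final matrices $X^\gamma$, $\gamma\in\Gamma$, depend continuously on the parameter and converge uniformly to those of the sequence. Their durations converge uniformly to $T$.*

The proof is in Appendix A. Continuity in the parameter will let us pass from approximate to exact equilibration by a topological argument.

## 6. Synthesis of protocols

We now prove R.II. Write $\Gamma=\{\gamma_1<\dots<\gamma_N\}$, and set

$$
T=\frac{\ln R+2\ln\ln R}{a}+T_0, \tag{16}
$$

where the constant $T_0$ is chosen last. Using only O.I and O.II, we shall steer oscillator $j$ to $e^{\gamma_jT}X_f^{\gamma_j}$ for every $j$. Cooling for a time $T$ then brings all oscillators to equilibrium together.

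The difficulty is that O.II, which distinguishes the oscillators, also heats them. We must address each one individually without overheating the slowest.

### 6.1. Selective control

For $\kappa\in\mathbb C$, put

$$
[\kappa]=\begin{pmatrix}\operatorname{Re}\kappa&\operatorname{Im}\kappa\\ \operatorname{Im}\kappa&-\operatorname{Re}\kappa\end{pmatrix}.
$$

On $\mathbb R^2\simeq\mathbb C$ this is the map $\xi\mapsto\kappa\bar\xi$, while $J$ is multiplication by $i$.

*Step* number $m=0,1,\dots$ consists of the frame change $(I+[\kappa_m])/\sqrt{1-|\kappa_m|^2}$, followed by heating with $x=2\pi\varepsilon/b^2$. The heating rotates oscillator $j$ through the angle $\theta_j/2$, where $\theta_j=\pi\gamma_j^2/b^2\in(0,\pi]$. The $\theta_j$ are separated by at least $\Delta=2\pi ad/b^2$.

After $m$ steps we describe oscillator $j$ in its own rotating frame, by $X_j=e^{-m\theta_jJ/2}X^{\gamma_j}e^{m\theta_jJ/2}$. Step $m$ then reads

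$$
X_j\mapsto GX_jG^\top+2\gamma_jxI,\qquad G=\frac{I+[\kappa_me^{-im\theta_j}]}{\sqrt{1-|\kappa_m|^2}}. \tag{17}
$$

Let $l=\lceil10/\Delta\rceil$ and $n=2l-1$, so that $7\le n\le C/d$. A *block* is a run of $n$ consecutive steps. We put $h_j=2\gamma_jxn$ and note that $c\le h_j\le CR$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\eta\le1/5$ and $\mu=\eta/(C_0\ln n)$. Given $\beta_1,\dots,\beta_N\in\mathbb C$ with $|\beta_j|\le\mu$, the $\kappa_m$ of any block can be chosen linearly in $\beta$ so that the block acts as*

$$
X_j\mapsto U_jX_jU_j^\top+Q_j,
$$

*where*

$$
\det U_j=1,\qquad\|U_j-I-[\beta_j]\|\le\eta\mu,\qquad\|Q_j-h_jI\|\le\eta h_j. \tag{18}
$$

*Proof.* The normalised Fejér kernel $F(\theta)=\sin^2(l\theta/2)/(l\sin(\theta/2))^2$ has $n$ consecutive frequencies. It satisfies $F(0)=1$ and $0\le F\le\min\{1,\pi^2/(l\theta)^2\}$ for $|\theta|\le\pi$. The separation of the $\theta_j$ gives

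$$
\sum_{j'\ne j}F(\theta_j-\theta_{j'})\le\frac{\pi^4}{300}<\frac12,\qquad\sup_\theta\sum_jF(\theta-\theta_j)\le3.
$$

The matrix $F(\theta_j-\theta_{j'})$ thus has an inverse of norm at most $2$ on $\ell^\infty$. We combine translates of $F$, and multiply by the exponential that shifts their frequencies onto the block. We obtain, linearly in $\beta$, a trigonometric polynomial

$$
P(\theta)=\sum_{m\in\text{block}}\kappa_me^{-im\theta},\qquad P(\theta_j)=\beta_j,\qquad\|P\|_\infty\le6\mu.
$$

By Parseval's identity, $\sum|\kappa_m|^2\le36\mu^2$. Any product of the denominators in (17) within the block is therefore $1+O(\mu^2)$.

We expand the ordered product of the numerators. The terms of degree zero and one are $I$ and $[P(\theta_j)]=[\beta_j]$. With $g_m=\kappa_me^{-im\theta_j}$, the term of degree $\ell$ has norm

$$
\Big|\sum_{m_1>\dots>m_\ell}g_{m_1}\bar g_{m_2}g_{m_3}\cdots\Big|. \tag{19}
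$$

For $m,m'$ in the block, we have

$$
\mathbf 1_{m>m'}=\int_0^{2\pi}e^{i(m-m')\varphi}D(\varphi)\frac{d\varphi}{2\pi},\qquad D(\varphi)=\sum_{m''=1}^ne^{-im''\varphi},
$$

and $L:=\int_0^{2\pi}|D|\,d\varphi/2\pi=O(\ln n)$. We insert this formula for each of the $\ell-1$ inequalities in (19). The sums then factorise into values of $P$ or $\bar P$ at shifted arguments. Hence (19) is at most $L^{\ell-1}(6\mu)^\ell$.

For $C_0$ large we have $6\mu L\le1/2$. Summing over $\ell\ge2$ gives $U_j=I+[\beta_j]+O(\mu^2\ln n)$.

The noise added at step $m$ is transported by the product over the later steps of the block. Its expansion contains one more inequality, $m_\ell>m$, so its term of degree $\ell$ is at most $(6\mu L)^\ell$. All these partial products are thus $I+O(\mu\ln n)$, and $Q_j=h_j(I+O(\mu\ln n))$. The implied constants are absolute, so (18) holds for $C_0$ large. ∎

Each oscillator now has its own control $\beta_j$. The other controls affect it only through the errors allowed in (18).

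### 6.2. Area and shape

We consider one oscillator and drop the index $j$. A positive definite matrix can be written uniquely as

$$
X=s\,e^{2[w]}=sV\,(I+[v]),
$$

where $s=\sqrt{\det X}$, $w,v\in\mathbb C$, and

$$
V=\frac{\operatorname{tr}X}{2s}=(1-|v|^2)^{-1/2}\ge1.
$$

We call $s$ the area and $w$ the shape.

The trace is additive. By Minkowski's determinant inequality, the area is superadditive on positive definite $2\times2$ matrices. Also, (18) gives $V(Q)\le1+\eta$ and $hI/2\le Q\le2hI$. Writing $X'=UXU^\top$, we deduce

$$
V(X'+Q)\le\max\{V(X'),1+\eta\} \tag{20}
$$

and

$$
s(X)+h/2\le s(X'+Q)\le s(X)+2hV(X'). \tag{21}
$$

The last inequality follows from $\det(X'+2hI)=s^2+4hsV(X')+4h^2$. We use two kinds of block.

*Rounding blocks* have $\beta=-\mu v(X)$. Since $U^\top U=I+2[\beta]+O(\eta\mu)$, there is an absolute constant $C_1\ge1$ such that

$$
V(X')\le V\,(1-2\mu|v|^2+C_1\eta\mu).
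$$

We have $V|v|^2=V-1/V\ge V-1$. Assuming $C_1\eta\le1$, we get $V(X')-1\le(1-\mu)(V-1)+C_1\eta\mu$. By (20) and induction, $m$ rounding blocks starting from the value $V_{\rm in}$ give

$$
V-1\le C_1\eta+e^{-\mu m}V_{\rm in}. \tag{22}
$$

This rule refers only to the deterministic covariance, so it requires no measurement.

*Amplifying blocks* have $\beta=\mu$. Suppose that $|\xi_2|\le\xi_1$. Since $\sqrt2\,\eta<1/3$, (18) implies

$$
(U\xi)_1\ge(1+2\mu/3)\,\xi_1,\qquad|(U\xi)_2|\le(1-2\mu/3)\,\xi_1.
$$

The cone is invariant, so a product of $m$ such matrices has norm at least $(1+2\mu/3)^m\ge e^{\mu m/2}$. Start from $X_0^\gamma$ and apply $m\ge1$ amplifying blocks. The larger eigenvalue of $X$ is then at least $ce^{\mu m}$, and the smaller is at least $h/2$. Hence

$$
s^2\ge c\,e^{\mu m}. \tag{23}
$$

### 6.3. A family of sequences

Choose a constant $W$ with $|w(X_f^\gamma)|\le W-1$ for all $\gamma\in[a,b]$ and $\varepsilon\ge1$. Put

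$$
m_*=\lceil3bT/\mu\rceil,\qquad m_*'=\lceil2W/\mu\rceil.
$$

To oscillator $j$ we assign a parameter $\chi_j\in[0,1]$ and a complex parameter $y_j$ with $|\operatorname{Re}y_j|,|\operatorname{Im}y_j|\le W$. The sequence has three stages:

1. $m_*$ blocks with $\beta_j=\mu\chi_j-\mu(1-\chi_j)\,v(X_j)$;
2. $5m_*$ rounding blocks;
3. $m_*'$ blocks with $\beta_j=y_j/m_*'$.

In every block $|\beta_j|\le\mu$. By induction on the blocks, all the $\kappa_m$ depend continuously on the $3N$ real parameters.

We first compute the final shapes, for arbitrary parameters. Since $\|U_j\|\le1+2\mu$, (20) gives $V(X_j)\le Ce^{4\mu m_*}$ after stage 1. By (22), after stage 2 we have

$$
V(X_j)-1\le C_1\eta+Ce^{-3bT}.
$$

Let $s_j^\circ$ be the area at this point. Then $X_j/s_j^\circ=I+O(\sqrt\eta+1/T)$. Moreover, (21) gives $s_j^\circ\ge3m_*h_j\ge cTh_j/\mu$.

In stage 3, each $U_j$ equals $e^{[y_j]/m_*'}+O(\eta\mu)$. Their product is $e^{[y_j]}+O(\eta)$, and all partial products are bounded. The accumulated noise is $O(h_j/\mu)=O(s_j^\circ/T)$. The final matrix is therefore

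$$
X_j=s_j^\circ\Big(e^{2[y_j]}+O(\sqrt\eta+1/T)\Big).
$$

The implied constant is independent of $\eta$ and $T$. We now fix $\eta$ small enough and take $T_0$ large enough to ensure that

$$
|w(X_j)-y_j|<1,\qquad s(X_j)\le2s_j^\circ. \tag{24}
$$

### 6.4. Exact matching of the boundary conditions

The number of steps does not depend on the parameters, so neither do the final rotating frames. In its frame, the target $e^{\gamma_jT}X_f^{\gamma_j}$ has area $s_fe^{\gamma_jT}$ and a fixed shape $w_j$ with $|w_j|\le W-1$. We need a zero of the continuous map

$$
(\chi_j,y_j)_{j\le N}\longmapsto\big(s(X_j)-s_fe^{\gamma_jT},\;w(X_j)-w_j\big)_{j\le N}. \tag{25}
$$

We use the Poincaré–Miranda theorem [16]. It states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if each component is negative on the corresponding lower face and positive on the opposite face.

For the real and imaginary parts of $y_j$, these signs follow from (24).

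On the face $\chi_j=1$, stage 1 consists of amplifying blocks for oscillator $j$. No block decreases the area, so (23) gives $s(X_j)^2\ge ce^{3bT}$. This exceeds $s_f^2e^{2\gamma_jT}$ when $T_0$ is large.

On the face $\chi_j=0$, stages 1 and 2 consist of rounding blocks for oscillator $j$. By (22), $V(X_j)\le C$ throughout these stages. Equations (21) and (24) then give

$$
s(X_j)\le C(1+h_jm_*)\le CRT\ln n\le C(1+T_0)\,R\ln^2R.
$$

On the other hand, (16) gives $s_fe^{\gamma_jT}\ge s_fe^{aT_0}R\ln^2R$. This is the larger quantity once the constant $T_0$ is large enough.

All the sign conditions are strict, so they survive a small uniform perturbation of (25). We append cooling for a time $T$ and apply Lemma 1. For the resulting regular protocols, we define (25) by undoing the cooling factors and the rotations in the final matrices. This map is continuous and satisfies the same sign conditions, so it has a zero.

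There are thus regular protocols that satisfy (3) exactly, with durations arbitrarily close to $T$. This proves R.II.

## 7. Weak damping limit

As $\varepsilon$ grows, the term proportional to $z$ in (15) becomes small. Let $H_t\ge0$ be integrable with $I_H=\int_0^T\|H_t\|dt\le\varepsilon$. For bounded initial data and $|z|\le C/\varepsilon$, Grönwall's inequality gives

$$
X_T=e^{-\gamma T}X_0+2\gamma\int_0^Te^{-\gamma(T-t)}H_t\,dt+O\Big(\frac{(1+I_H)^2}{\varepsilon}\Big). \tag{26}
$$

We use this estimate for both halves of R.III.

### 7.1. Necessity of the moment condition

Let $T>\liminf_{\varepsilon\to\infty}T_\star$. Along a sequence $\varepsilon\to\infty$, there are protocols of duration $T$ that equilibrate $\Gamma$. In this subsection, bounds may depend on $T$.

Fix $\alpha\in\Gamma$, and let $\Phi_t\in SL(2,\mathbb R)$ be the propagator of $B^\alpha$ from $0$ to $t$. Put

$$
Z_t^\gamma=\Phi_t^{-1}X_t^\gamma\Phi_t^{-\top},\qquad H_t=\Phi_t^{-1}e_2e_2^\top\Phi_t^{-\top}.
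$$

We have $e_1^\top=e_2^\top J$ and $J\Phi_t=\Phi_t^{-\top}J$. Therefore $Z^\gamma$ solves (15), with $z$ replaced by $(\gamma^2-\alpha^2)/(4\varepsilon)$. In particular,

$$
Z_T^\alpha=e^{-\alpha T}X_0^\alpha+2\alpha\int_0^Te^{-\alpha(T-t)}H_t\,dt.
$$

This matrix has determinant $s_f^2$ and is at least $ce^{-\alpha T}I$. It is therefore bounded, and so is $I_H$. As $Z^\alpha_T=\Phi_T^{-1}X_f^\alpha\Phi_T^{-\top}$, the matrix $\Phi_T^{-1}$ is bounded too. It follows that $Z_T^\gamma=Z_T^\alpha+O(1/\varepsilon)$ for all $\gamma\in\Gamma$.

Along a subsequence, $Z_T^\alpha$ converges to a matrix $Z$, and $H_t\,dt$ converges weakly to a positive semidefinite measure $\mathsf H$. By (26),

$$
Z=e^{-\gamma T}\Sigma_0+2\gamma\int_{[0,T]} e^{-\gamma(T-t)}d\mathsf H(t)\qquad\text{for all }\gamma\in\Gamma.
$$

The eigenvalues of $\Sigma_0^{-1/2}Z\Sigma_0^{-1/2}$ have geometric mean $r$, so $r$ lies between them. There is thus a vector $\xi$ with $\xi^\top\Sigma_0\xi=1$ and $\xi^\top Z\xi=r$. The measure $\nu=2\,\xi^\top\mathsf H\,\xi$ satisfies (8), and so $T\ge T_\infty$.

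### 7.2. Sufficiency of the moment condition

We first give a criterion for exact equilibration. Frame changes at the two ends reduce the initial and target matrices to $s_0I+O(1/\varepsilon)$ and $s_fI+O(1/\varepsilon)$. Between them we use O.IV with a piecewise constant $H_t$.

Let $H^0_t$ be a positive definite step function, equal to $s_fI/2$ on a final interval of length $N\delta$. Its defect is

$$
\mathcal D=\max_j\Big\|e^{-\gamma_jT}s_0I+2\gamma_j\int_0^Te^{-\gamma_j(T-t)}H_t^0\,dt-s_fI\Big\|.
$$

For $0\le m<N$, we add to $H^0$ a symmetric matrix $E_m$ on the interval $(T-(m+1)\delta,\,T-m\delta]$. With $x_j=e^{-\gamma_j\delta}$, the integral term in (26) changes by

$$
\mathsf y_j=2(1-x_j)\sum_{m=0}^{N-1}E_mx_j^m. \tag{27}
$$

Lagrange interpolation inverts this relation. It gives $\max\|E_m\|\le K\max\|\mathsf y_j\|$ for some $K=K(\Gamma,\delta)$. We take the $\mathsf y_j$ as parameters, in the ball $\max\|\mathsf y_j\|\le\rho:=s_f/(4K)$. On this ball $H_t$ stays positive definite, and $I_H\le2I_{H^0}$.

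By (26), the final error of oscillator $j$ is $\mathsf y_j$ plus a continuous remainder. The remainder has norm less than $\rho$ provided that

$$
2I_{H^0}\le\varepsilon,\qquad\mathcal D+\frac{C(1+I_{H^0})^2}{\varepsilon}<\rho. \tag{28}
$$

The same is then true for the regular protocols of Lemma 1. Brouwer's fixed point theorem, applied to minus the remainder, gives a parameter at which every error vanishes. Hence (28) implies $T_\star\le T$.

Now let $T>T_\infty$, and take a measure $\nu$ satisfying (8) for some $T'<T$. Put $\delta=(T-T')/N$, which fixes $\rho$. We set $H^0=s_fI/2$ on $(T',T]$ and $H^0=s_0\vartheta_tI/2$ on $[0,T']$. Here $\vartheta$ is a positive step function, with $\vartheta_t\,dt$ so close to $\nu$ in the weak topology that $\mathcal D<\rho/2$. Then (28) holds for all large $\varepsilon$. This completes the proof of R.III.

### 7.3. Comparison with temperature control

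Condition (8) says that a non-negative control $\vartheta$, possibly impulsive, steers all the equations $\dot s=\gamma(\vartheta-s)$ from $1$ to $r$. This is the thermal brachistochrone problem of [10], although our bath has a fixed temperature.

For $\Gamma=\{a,b\}$, put $m_\gamma=(r-e^{-\gamma T})/\gamma$. Then (8) is solvable exactly when $e^{-(b-a)T}m_a\le m_b\le m_a$. For a compression, $r<1$, the time $T_\infty$ is therefore the positive root of

$$
\frac{be^{-aT}-ae^{-bT}}{b-a}=r.
$$

## 8. Equally spaced frictions

We now prove R.IV. Here $a\in\Gamma$ and $d=(b-a)/(N-1)$.

For the lower bounds we use (5) with $\alpha=a$. If $N_0$ is large, either $t_f\ge cN$ or $e^{at_f}\ge cN\varepsilon$. This gives the lower bound in (9). If also $N\ge N_0(1+\ln\varepsilon)$, the first alternative implies $at_f\ge\ln(N\varepsilon)$. Both alternatives then give the lower bound in (10).

Since $R\le CN\varepsilon$, statement R.II gives the upper bound in (10) for every $\varepsilon\ge1$. In particular, $T_\star\le C\ln(N\varepsilon)$.

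It remains to show that $T_\star\le CN$. We apply the criterion (28) with $\delta=1$ and $H^0\equiv s_fI/2$. The nodes in (27) satisfy $|x_j-x_{j'}|\ge e^{-b}d\,|j-j'|$, so Lagrange's formula allows

$$
K\le C\sum_{j=1}^N\frac{(2e^b/d)^{N-1}}{(j-1)!\,(N-j)!}=C\,\frac{(4e^b/d)^{N-1}}{(N-1)!}\le e^{CN}.
$$

Moreover, $\mathcal D\le|s_0-s_f|e^{-aT}$ and $I_{H^0}=s_fT/2$. For suitable constants $C_2\ge1$ and $C_3$, condition (28) thus holds with $T=C_2N$ whenever $\varepsilon\ge e^{C_3N}$. For smaller $\varepsilon$, the bound $T_\star\le C\ln(N\varepsilon)$ already gives $T_\star\le CN$. This proves (9).

## 9. Conclusions and outlook

One stiffness protocol can equilibrate any finite set of frictions in $[a,b]$, but no infinite one. For equally spaced frictions and a large quality factor, the minimum time is of order $N$ until $N$ reaches the order of $\ln\varepsilon$. Beyond that point it grows logarithmically, with the longest Stokes time as prefactor.

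The logarithm has a simple origin. Oscillators can be told apart through the frequency shift caused by friction, but doing so enlarges their phase space area. Resolving $N$ of them takes an area of order $N\varepsilon$, up to logarithmic factors. The slowest oscillator can shed this area only at the exponential rate $a$.

These results concern exact equilibration with unrestricted stiffness. At a fixed tolerance, a quench followed by relaxation serves all frictions in $[a,b]$. Our protocols are also extreme, and (6) shows that a high cost is unavoidable: a duration $O(\ln N)$ forces an entropy production at least of order $N^2/\ln^3N$ for each oscillator.

We have not determined whether the term $2\ln\ln(N\varepsilon)$ in (10) is needed, or whether (6) is sharp. The minimum time for tightly clustered frictions at finite $\varepsilon$ also remains open, as does its dependence on the bound on $|\dot k_t|$ considered in [4].

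## Appendix A. Realisation of the ideal operations

A stiffness step function acts on $(X^\gamma)_{\gamma\in\Gamma}$ by an affine map. Call a continuous family of operations *realisable* if it is a uniform limit of such maps, with uniformly convergent durations. We require the heights and lengths of the steps to be continuous in the parameter, and the heights to be at least $\min(k_0,k_f)$. Compositions and uniform limits of realisable families are realisable.

The rescaling $q\to q/\varepsilon$, $k\to\varepsilon^2k$ reduces (4) to $\varepsilon=1$. It preserves the group O.I, the operation O.III and the form of the map (A.1) below. We therefore take $\varepsilon=1$ when constructing these three. All the stiffnesses that we use are arbitrarily large.

At constant stiffness $\omega^2$, the propagator of $B$ is

$$
\begin{pmatrix}\cos\Omega t&\Omega^{-1}\sin\Omega t\\-\Omega\sin\Omega t&\cos\Omega t\end{pmatrix},\qquad\Omega=\sqrt{\omega^2-z}.
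$$

**Dilations.** We use squeezing by frequency jumps [17]. Hold the stiffness $\omega^2$ for a time $\pi/(2\omega)$, and then $(\omega/\lambda)^2$ for a time $\pi\lambda/(2\omega)$. Both propagators have diagonal entries $O(\omega^{-2})$. As $\omega\to\infty$, their product tends to $-D_\lambda$, where $D_\lambda=\operatorname{diag}(\lambda,1/\lambda)$.

The image of $e_2$ under propagation from any intermediate time to the end is bounded, so the noise is $O(1/\omega)$. The convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$. Hence the frame changes $D_\lambda$ are realisable.

**Rotations and cooling.** Apply $D_\lambda$, hold the stiffness $\lambda^{-4}$ for a time $t$, and apply $D_\lambda^{-1}$. The conjugated drift matrix is $-\lambda^{-2}J+\lambda^2ze_2e_1^\top$, and the noise matrix is $2\gamma\lambda^2e_2e_2^\top$. For bounded $t$ and $X$, and $\lambda\to0$, the result is

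$$
X\mapsto e^{-\gamma t}e^{-tJ/\lambda^2}Xe^{tJ/\lambda^2}+O(\lambda^2).
$$

Taking $t=\lambda^2\varphi$ realises the rotation $e^{-\varphi J}$ for $\varphi>0$. Fixing $t$ and taking $\lambda^2=t/(2\pi m)$, with integer $m\to\infty$, realises O.III.

**General frame changes.** Given a continuous family $M$, choose a fixed dilation $D$ so large that $MD^{-1}$ is never orthogonal. The singular value decomposition

$$
(\varphi,\lambda,\varphi')\mapsto e^{-\varphi J}D_\lambda e^{-\varphi'J}
$$

is a covering map from $\mathbb R\times(1,\infty)\times\mathbb R$ onto $SL(2,\mathbb R)\setminus SO(2)$. Since the parameter set is convex, $MD^{-1}$ has a continuous lift. By compactness, adding fixed multiples of $2\pi$ makes both angles positive. This realises O.I.

**Heating and mixed evolution.** For $x>0$, put $\lambda^2=x\omega/\pi$. Apply $D_\lambda$, hold the stiffness $\omega^2$ for a time $2\pi/\omega$, and apply $D_\lambda^{-1}$.

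During the hold, $\Omega t=2\pi-\pi z/\omega^2+O(\omega^{-4})$, so the propagator is $I+(\pi z/\omega)e_2e_1^\top+O(\omega^{-3})$. The noise is $(2\pi\gamma/\omega)e_2e_2^\top+O(\omega^{-2})$. Conjugating by $D_\lambda$ and letting $\omega\to\infty$, we obtain

$$
X\mapsto(I+xze_2e_1^\top)\,X\,(I+xze_2e_1^\top)^\top+2\gamma x\,e_2e_2^\top. \tag{A.1}
$$

We now return to general $\varepsilon$. The map (A.1) is the flow, over a length $x$, of the affine vector field $z(HJX-XJH)+2\gamma H$ with $H=e_2e_2^\top$. Conjugation by a frame change $M$ replaces $H$ with $MHM^\top$, so $H=e_1e_1^\top$ is also available. The Lie–Trotter product formula then gives $H=I$, which is O.II.

A second application of the formula, to O.II and O.III, gives O.IV with $H=hI$. For a general positive definite $H$, we take $h=\sqrt{\det H}$ and conjugate by $M=(H/h)^{1/2}$. All these limits are uniform on the compact parameter set.

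**Smoothing.** Fix an approximating family of step functions. Extend each one by $k_0$ and $k_f$, and convolve it with a narrow, smooth, compactly supported probability density. After a shift of the time origin, this gives regular protocols that depend continuously on the parameter. The heights and the number of steps are bounded over the family. The change is therefore uniformly small in $L^1$, and by Grönwall's inequality so is the change in the final matrices. This proves Lemma 1. ∎
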